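# Near-Optimal Steady-State Tracking for Contracting Stochastic Nonlinear Systems: Tight Complexity Bounds Independent of the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based designs such as CV-STEM minimize an upper bound on the steady-state mean squared tracking error. We show that contraction also allows the error itself, with a quadratic input penalty, to be minimized to any accuracy. The number of model evaluations needed does not depend on the state dimension.

The setting is a discrete-time or sampled-data Lipschitz system with $m$ inputs and sub-Gaussian noise of total size $g$. We assume a known feedback under which trajectories with the same added input and the same noise contract in mean square at rate $\rho$. Our controller comes within $\varepsilon g^2$ of the best long-run cost of all causal controllers. For fixed $m$, fixed system constants, and a fixed positive ratio of Gaussian actuator noise to $g$, its work per step is polynomial in $1/\varepsilon$. Without actuator noise it is quasi-polynomial. For $m\ge2$, small $\varepsilon$, and small actuator noise, a lower bound matches the exponent up to an absolute constant.

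## I. Introduction

A tracking controller for a noisy nonlinear system is judged by the error that remains after transients and by the effort spent on it. Minimizing this cost is a nonconvex stochastic control problem, and dynamic programming on a grid takes time exponential in the state dimension. Tsukamoto and Chung [1] proposed a tractable substitute, CV-STEM, which selects a contraction metric by greedily minimizing an upper bound on the error.

This leaves open whether the true minimum can be reached without the curse of dimensionality. We show that contraction makes it possible, and we determine how much computation it takes.

### A. Contributions

We consider systems satisfying Assumption 1 below. A known feedback makes them contract in mean square at rate $\rho$ under any common added input, in a metric that may depend on state and time. The constant $L$ bounds the distortion of the metric, the Lipschitz constants, and the input weight. The noise has total sub-Gaussian size $g$, and each of the $m$ actuators carries Gaussian noise of standard deviation $\sigma\in[0,g]$. Put

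$$
\Lambda=\frac{2mL}{1-\rho},\qquad \hat\sigma=\max\{\sigma/g,\varepsilon\},\qquad 
\mathcal D=\frac{m}{1-\rho}\,\log\frac{\Lambda}{\varepsilon}\,\log\frac{\Lambda}{\hat\sigma}. \tag{1}
$$

1) A randomized state feedback comes within $\varepsilon g^2$ of the optimal steady-state cost using $e^{O(\mathcal D)}$ model evaluations per step (Theorem 2). Neither the state dimension nor the number of noise sources appears in this bound. The dynamics need no convexity or second derivatives, and the noise need not be small.

2) For $m\ge2$ and small $\hat\sigma$, every controller with this guarantee needs $e^{\Omega(\mathcal D)}$ evaluations per step (Theorem 3). Thus actuator noise permits polynomial dependence on $1/\varepsilon$, while noiseless actuators rule it out.

3) The upper bound rests on an exponential moment estimate for optimal discounted controllers that is uniform in the dimension and the discount (Theorem 1).

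4) The results apply to Itô systems with additive noise and a sampled correction input, provided the contraction metric is constant along the input directions (Proposition 1).

The exponent has a simple reading. The actuators can convey about $m\log(1/\hat\sigma)$ units of information per step, and the system remembers about $\log(1/\varepsilon)/(1-\rho)$ steps. The complexity is exponential in the product of these numbers, however much information the disturbances carry.

### B. Related Work

Contraction analysis [2] and its stochastic version [3] lead to convex synthesis methods [1], [4], [5], and to guarantees for predictive and sampling-based control [6], [7]. Contraction under common noise, the form used here, is characterized in [8]. These works certify stability or bound performance. They do not give a procedure of bounded complexity that attains the optimal cost.

For general Lipschitz problems, approximating the value function has complexity exponential in the dimension [9]. Random grids [10] and stochastic meshes [11] avoid this when the transition densities of the whole state are suitably bounded. Such densities need not exist here.

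Sparse sampling [12] is independent of the state space. Polynomial dependence on accuracy is known at a fixed discount, for entropy-regularized problems [13] and for finite action sets [14]. The latter result, based on multilevel Picard iteration [15], is the closest to ours. The standard reduction of a steady-state cost to a discounted one uses a discount of $1-O(\varepsilon)$, and these bounds then become at least exponential in $1/\varepsilon$. Path integral control [16] requires the noise to be matched to the inputs and their cost.

We borrow the multilevel estimator of [14], [15], the reuse of samples in [10], [11], and the truncation of memory used for partially observed problems in [17], [18]. The new step is to use contraction to make a sample tree independent of its initial state. Short trees can then be joined over a long horizon with errors that add rather than multiply.

### C. Paper Organization

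Section II states the problem. Section III bounds the energy of optimal controllers. Section IV constructs and analyzes the controller. Section V proves the lower bound, and Section VI concludes.

### D. Notation

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm, $\|u\|_R^2=u^\top Ru$, and $\operatorname{sym}(A)=(A+A^\top)/2$. Clipping to $[0,1]$ is written $[\cdot]_0^1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

The letter $C$ denotes a number in $[1,\Lambda^{O(1)}]$ that depends only on $\Lambda$ and may change between occurrences. Numbered constants $C_i$ are of the same kind but are fixed.

## II. Problem Formulation and Stochastic Contraction

### A. Discrete-time Dynamical Systems

Let $e_t=x_t-x_{d,t}\in\mathbb R^n$ be the tracking error. Write the input as $u_t=u_{d,t}+\kappa_t(e_t)+v_t$, where $\kappa_t$ is a given feedback. The correction $v_t\in\mathbb R^m$ is unconstrained, so this only changes the input variable. The error obeys

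$$
e_{t+1}=F_t(e_t,a_t,w_t),\qquad a_t=v_t+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,I_m). \tag{2}
$$

Here $F_t$ is Borel and $e_0$ is deterministic. The disturbance $w_t$ takes values in a standard Borel space and has a known law that can be sampled. All the variables $\xi_t,w_t$ are independent. Let $f_t(x,v)$ denote the random vector $F_t(x,v+\sigma\xi_t,w_t)$.

The cost is

$$
J=\limsup_{T\to\infty}\frac1T\sum_{t<T}E\,c_t(e_t,v_t),\qquad c_t(x,v)=\|x\|^2+\|\kappa_t(x)+v\|_{R_t}^2. \tag{3}
$$

An input process is *causal* if $v_t$ depends only on past noise and on independent randomness. Let $J^*$ be the infimum of $J$ over all causal inputs.

**Assumption 1.** There are $\rho\in[1/2,1)$, $L\ge1$, and $g>0$ with $0\le\sigma\le g$ such that the following hold for all $t,x,y,v,v'$.

- **(A1)** There are distances $d_t$ with $\|x-y\|\le d_t(x,y)\le L\|x-y\|$ and
$$E\,d_{t+1}(f_t(x,v),f_t(y,v))^2\le\rho^2d_t(x,y)^2.$$
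- **(A2)** $E\|f_t(x,v)-f_t(x,v')\|^2\le L^2\|v-v'\|^2$.
- **(A3)** $E\|f_t(0,0)\|^2\le g^2$ and $E\exp\big(\|f_t(x,v)-Ef_t(x,v)\|^2/g^2\big)\le2$.
- **(A4)** $\kappa_t$ is $L$-Lipschitz, $\kappa_t(0)=0$, and $L^{-1}I\preceq R_t\preceq LI$.

The condition $\sigma\le g$ is no restriction, since excess actuator noise can be moved into $w_t$.

The controller observes $e_t$ and knows $R_t$ and the constants above. It accesses the dynamics through *model evaluations*. Each returns $F_t(x,a,w)$ and $\kappa_t(x)$ at arguments of its choice, including future times.

**Remark 1.** Suppose $F_t$ is $C^1$ in $x$, and a continuous metric $I\preceq M_t(x)\preceq L^2I$ satisfies
$$E\big[(\partial_xf_t)^\top M_{t+1}(f_t)\,\partial_xf_t\big]\preceq\rho^2M_t(x)\quad\text{for all }x,v.$$
Integrating along paths gives (A1) for the Riemannian distance. Condition (A1) concerns the actual closed loop under every added input. It therefore differs from the virtual-system condition obtained in [1] from state-dependent coefficients.

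### B. Continuous-time Dynamical Systems

Consider the Itô error dynamics
$$
de=\big(f_c(e,\tau)+B(\tau)v\big)\,d\tau+\sigma_cB(\tau)\,d\mathscr W_1+G(\tau)\,d\mathscr W_2 ,
$$
where $\mathscr W_1,\mathscr W_2$ are independent Wiener processes. The drift $f_c$ includes the given feedback and satisfies $f_c(0,\tau)=0$. The correction $v$ is held constant over periods of length $\Delta t$, and the cost (3) is charged at the sampling instants.

**Proposition 1.** Let $f_c$ be $C^1$ in $e$, with $\|\partial_ef_c\|\le L_1$, $\|B\|\le L_1$, and $\|[\sigma_cB,\ G]\|_F\le g_u$. Suppose that a $C^2$ metric $I\preceq M(e,\tau)\preceq\chi I$ is constant along the columns of $B$ and satisfies
$$
\mathscr LM+2\operatorname{sym}(M\,\partial_ef_c)\preceq-2\alpha M,\qquad\alpha>0.
$$
Here $\mathscr L$ is the space-time generator for $v=0$, applied entrywise. Then the sampled system has the form (2) with $\sigma=\sigma_c/\sqrt{\Delta t}$. It satisfies (A1)–(A3) with
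$$
\rho=\max\{\tfrac12,e^{-\alpha\Delta t}\},\quad L=\max\{\sqrt\chi,\ L_1\Delta t\,e^{L_1\Delta t}\},\quad g=7e^{L_1\Delta t}g_u\sqrt{\Delta t}.
$$

*Proof.* On one period, split $\mathscr W_1$ into its total increment $\sqrt{\Delta t}\,\xi$ and an independent Brownian bridge. Let $w$ consist of the bridge and the increments of $\mathscr W_2$. The solution depends on $(v,\xi)$ only through $v+\sigma\xi$, which gives (2).

Since the noise is additive, $\delta\dot e=\partial_ef_c\,\delta e$. By Itô's formula, $e^{2\alpha\tau}\delta e^\top M\delta e$ is a nonnegative local supermartingale for every $v$, hence a supermartingale. Remark 1 gives (A1), and Grönwall's inequality gives (A2).

Let $X$ be the supremum over the period of the norm of the integrated noise. Doob's inequality and the Gaussian moment generating function give $E\exp(X^2/(4g_u^2\Delta t))\le4\sqrt2$. Hence $E\exp(X^2/(12g_u^2\Delta t))\le2$. The endpoint is within $e^{L_1\Delta t}X$ of the noise-free endpoint, and centering at most doubles the scale. This gives (A3). ∎

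### C. Basic Estimates

In the proofs of Sections II-C to IV we divide $e,v,a,\sigma$ by $g$, so that $g=1$. By (A4),

$$
\|x\|^2\le c_t(x,v),\qquad \|v\|^2\le Cc_t(x,v),\qquad c_t(0,0)=0,\qquad \sqrt{c_t}\ \text{is }C\text{-Lipschitz}. \tag{4}
$$

Conditions (A1)–(A3) then give $E\|f_t(x,v)\|^2\le C(1+c_t(x,v))$.

**Lemma 1.** Let $e,e'$ start from $x,x'$ at time $t$, with the same causal input and the same noise. Then

$$
E\|e_{t+j}-e'_{t+j}\|^2\le L^2\rho^{2j}\|x-x'\|^2, \tag{5}
$$

$$
\|e_{t+j}\|\le L\rho^j\|x\|+C(1+\bar Z_j)+C\sum_{i<j}\rho^{j-1-i}\|v_{t+i}\|, \tag{6}
$$

where $\bar Z_j\ge0$ and $E\exp(\bar Z_j^2)\le2$.

*Proof.* Iterating (A1) gives (5).

Put $f=f_t(x,v)$ and $Z=\|f-Ef\|$, so that $EZ\le1$. Comparing $f$ with $Ef$ twice gives
$$
d_{t+1}(f,0)\le E\,d_{t+1}(f,0)+L(Z+1)\le\rho\, d_t(x,0)+L^2\|v\|+L(Z+2).
$$
Iterate this, and set $\bar Z_j=(1-\rho)\sum_{i<j}\rho^{j-1-i}Z_i$. The weights sum to at most one, so convexity and (A3) give the exponential moment. ∎

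## III. Main Result 1: Energy Bounds for Optimal Controllers

### A. Relative Value Functions

Fix $N\ge2$ and $\gamma=1-1/N$. Let $V_t(x)$ be the least value of $E\sum_{j\ge0}\gamma^jc_{t+j}$ over causal inputs, starting from $e_t=x$. It is finite by (6) with $v=0$.

The cost is nonnegative, continuous and coercive, and the transition law is weakly continuous by (A1) and (A2). Under these conditions $V$ satisfies the Bellman equation, and a Borel minimizer in that equation is an optimal feedback [19]. Define
$$
h_t(x)=V_t(x)-V_t(0),\qquad\lambda_t=V_t(0)-\gamma V_{t+1}(0).
$$
The *excess cost* of an action is
$$A_t(x,v)=c_t(x,v)+\gamma EV_{t+1}(f_t(x,v))-V_t(x)\ge0.$$
Thus

$$
c_t(x,v)+\gamma E\,h_{t+1}(f_t(x,v))=h_t(x)+\lambda_t+A_t(x,v). \tag{7}
$$

**Lemma 2.** Uniformly in $N$ and $t$,

$$
|h_t(x)-h_t(y)|\le C\|x-y\|(1+\|x\|+\|y\|), \tag{8}
$$

$$
h_t(x)\ge\tfrac12\|x\|^2-C,\qquad|\lambda_t|\le C,\qquad A_t(x,v)\le C(1+c_t(x,v)). \tag{9}
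$$

*Proof.* Along the optimal process from $x$, put $\beta_j=\gamma^jEc_{t+j}$ and $S_t(x)=\sum_j\rho^j\beta_j$. Note that $S_t(x)\ge\|x\|^2$. Apply the same inputs starting from $y$. By (4), (5) and Cauchy–Schwarz,

$$
V_t(y)-V_t(x)\le C\|x-y\|\big(\sqrt{S_t(x)}+\|x-y\|\big)\le C\big(S_t(x)+\|y\|^2\big). \tag{10}
$$

Compare the optimal process with one that uses $v=0$ for $\tau\ge1$ steps and is optimal afterwards. Bound the latter's first $\tau$ steps by (6), and apply (10) at time $t+\tau$. This gives
$$
\sum_{j<\tau}\beta_j\le C_1\Big(\|x\|^2+\tau+\sum_{j\ge\tau}\rho^{j-\tau}\beta_j\Big).
$$
Average over $\tau$ with weights $(1-\vartheta)\vartheta^{\tau-1}$, where $1-\vartheta=(1-\rho)/(4C_1)$. For $\Sigma_\vartheta=\sum_j\vartheta^j\beta_j$, which is finite, we obtain
$$
\Sigma_\vartheta\le C_1\Big(\|x\|^2+\frac1{1-\vartheta}+\frac{1-\vartheta}{\vartheta-\rho}\Sigma_\vartheta\Big).
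$$
The coefficient of $\Sigma_\vartheta$ on the right is at most $1/2$. Hence $S_t(x)\le\Sigma_\vartheta\le C(1+\|x\|^2)$, and (10) gives (8).

Taking $x=0$ and $v=0$ in (7) now gives $\lambda_t\le C$. Iterating (7) along the optimal process and using (8) gives
$$
h_t(x)\ge\sum_{j<\tau}\beta_j-C_2(\tau+\beta_\tau).
$$
Average as before, this time with $1-\vartheta=1/(4C_2)$. The average of $C_2\beta_\tau$ is at most $\Sigma_\vartheta/2$. Therefore $h_t(x)\ge\Sigma_\vartheta/2-C\ge\|x\|^2/2-C$.

Equation (7) at $x=0$ with the optimal action yields $\lambda_t\ge-C$. The bound on $A_t$ follows from (7) and (8). ∎

### B. Exponential Moments

**Theorem 1.** Suppose Assumption 1 holds with $g=1$. Let $\theta=\Lambda^{-c}$, where $c$ is any sufficiently large absolute constant, and let $N\ge C$. If $A_t(x,v)\le1$, then

$$
E\,e^{\theta h_{t+1}(f_t(x,v))}\le e^{\theta(h_t(x)-c_t(x,v)/2+C)}\le\tfrac12e^{\theta h_t(x)}+e^{C}. \tag{11}
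$$

Moreover, the optimal process from $e_t=x$ satisfies, for all $i\ge t$ and $k\ge1$,

$$
E\exp\Big(\frac\theta2\sum_{j=i}^{i+k-1}c_j(e_j,v_j)\Big)\le e^{C(k+\|x\|^2)}. \tag{12}
$$

*Proof.* Write $f=f_t(x,v)$, $Z=\|f-Ef\|$, and $b^2=1+c_t(x,v)$. Since $Eh_{t+1}(f)\le Cb^2$ and $N\ge C$, equation (7) gives
$$
Eh_{t+1}(f)\le h_t(x)-\tfrac34c_t(x,v)+C.
$$
By (8), the fluctuation $D=h_{t+1}(f)-Eh_{t+1}(f)$ satisfies $|D|\le C(b+bZ+Z^2)$. For small $\theta$ it follows that
$$
\theta|D|\le1+C\theta^2b^2+Z^2/2,\qquad D^2\le Cb^2(1+Z)^4.
$$
Using $e^y\le1+y+y^2e^{|y|}$ and (A3), we obtain
$$
Ee^{\theta D}\le1+C\theta^2b^2e^{C\theta^2b^2}\le e^{C_3\theta^2b^2},
$$
with $C_3$ independent of $\theta$. Taking $C_3\theta\le1/4$ proves the first inequality in (11).

If $c_t(x,v)\ge2C+2/\theta$, the middle term of (11) is at most $e^{\theta h_t(x)-1}$. Otherwise $h_t(x)\le C$ by (4) and (8), so it is at most $e^C$. This proves the second inequality.

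On the optimal process $A_j=0$. The second inequality therefore gives $Ee^{\theta h_i(e_i)}\le e^{\theta h_t(x)}+2e^C$. Apply the first inequality $k$ times from time $i$, and use $h_{i+k}\ge-C$. This proves (12). ∎

## IV. Main Result 2: A Near-Optimal Controller with Dimension-Free Complexity

Assume $\sigma>0$ until the last step of the proof of Theorem 2. For $\varepsilon\in(0,1]$, set
$$
k=\Big\lceil\frac{c_*\log(\Lambda/\varepsilon)}{1-\rho}\Big\rceil,\qquad P=\frac{k\Lambda}{\varepsilon}.
$$
The absolute constant $c_*\ge1$ is chosen last. We have $\rho^k\le(\Lambda/\varepsilon)^{-c_*}$ and $P\le2c_*(\Lambda/\varepsilon)^3$. So, for any given absolute $c$, a large $c_*$ ensures

$$
e^{-k}\le\rho^k\le P^{-c}. \tag{13}
$$

The constants $C$ and the exponents in $P^{O(1)}$ below do not depend on $c_*$.

### A. A Surrogate Problem with Finite Memory

Fix a current time, relabeled as $0$, and a state with $\|x\|^2\le C_0k$. The constant $C_0$ is chosen in the proof of Theorem 2. Divide the future into blocks of $k$ steps.

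By (4), (12), Markov's inequality and the chi-squared tail bound, there is $s$ with $\sqrt{C_0}\le s\le C$ having the following property. On each block, the optimal process from $x$ satisfies

$$
\sum_j\|v_j\|^2\le s^2k\quad\text{and}\quad\sum_j\|a_j\|^2\le s^2k \tag{14}
$$

with probability at least $1-2e^{-k}$. Put $\bar v=s\sqrt k$.

Choose a horizon $H$ divisible by $k$, a level $\bar c\ge1$, and a finite $\eta$-net $\mathcal V$ of the ball $\|v\|\le\bar v$, with $\eta\le\sigma$. Write $z_j=(a_j,w_j)$. The surrogate problem is defined as follows.

- A policy maps $(z_0,\dots,z_{j-1})$ to $v_j\in\mathcal V$.
- In block $0$, put $\tilde e_j=e_j$. In block $b\ge1$, obtain $\tilde e_j$ by starting at the origin at time $(b-1)k$ and applying $z_{(b-1)k},\dots,z_{j-1}$.
- The process is stopped as soon as $\sum\|a_i\|^2$ within one block exceeds $s^2k$.
- Step $j<H$ costs $\gamma^j\bar c$ if $z_0,\dots,z_{j-1}$ have stopped the process. Otherwise it costs $\gamma^j\min\{c_j(\tilde e_j,v_j),\bar c\}$.

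Let $\tilde Q(v)$ be the least expected surrogate cost with first action $v$.

**Lemma 3.** For $v\in\mathcal V$, we have $A_0(x,v)\le\tilde Q(v)-\min\tilde Q+\mathcal E$, where

$$
\mathcal E=C\bar v^4\big(N\gamma^H+H/\bar c\big)+C\bar v^2H^2\bar c\,\big(\rho^k+\eta/\sigma\big). \tag{15}
$$

*Proof.* Take any surrogate policy and continue it by $v=0$ after time $H$. By Lemma 1, $e_j$ and $\tilde e_j$ have fourth moments at most $C\bar v^4$, and $E\|e_j-\tilde e_j\|^2\le C\bar v^2\rho^{2k}$.

Replacing $e_j$ by $\tilde e_j$ thus changes each expected stage cost by at most $C\bar v^2\rho^k$. Clipping lowers it by at most $C\bar v^4/\bar c$, and stopping can only raise it. The steps after $H$ cost at most $C\bar v^2N\gamma^H$. Therefore
$$V_0(x)+A_0(x,v)\le\tilde Q(v)+\mathcal E/2.$$

Conversely, regard the optimal feedback as a function of the history $(z_j)$, and round its values to the nearest points of $\mathcal V$. The laws $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$ have total variation distance at most $\|v-v'\|/\sigma$. We can therefore couple the optimal and rounded runs so that their histories agree and (14) holds in every block, except with probability $2He^{-k}+H\eta/\sigma$.

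On the exceptional event the surrogate cost is at most $H\bar c$. Off that event, step $j$ costs at most
$$
\gamma^j\big(\sqrt{c_j(e_j,v_j)}+C\|e_j-\tilde e_j\|+C\eta\big)^2,
$$
evaluated on the optimal run. On that run, (12) and Jensen's inequality give $Ec_j\le C\bar v^2$. Then (5) gives $E\|e_j-\tilde e_j\|^2\le C\bar v^2\rho^{2k}$. Hence $\min\tilde Q\le V_0(x)+\mathcal E/2$, which completes the proof. ∎

### B. Estimation Within One Block

We pass to the rewards
$$r_j(y,v)=\gamma^j\,\frac{\bar c-\min\{c_j(y,v),\bar c\}}{H\bar c}.$$
They sum to at most one, and a stopped process earns nothing.

Under the *sampling law*, $z=(a,w)$ has $a\sim\mathcal N(0,s^2I)$ and an independent $w$ with the true disturbance law at that step. The likelihood ratio for action $v$ is
$$
K_z(v)=\omega(a)\,e^{-\|a-v\|^2/(2\sigma^2)},\qquad \omega(a)=(s/\sigma)^me^{\|a\|^2/(2s^2)}\ge1.
$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel $e^{-\|v-v'\|^2/(2\sigma^2)}$. Then $\|K_z\|_{\mathcal H}=\omega(a)$, and $\sup_v|q(v)|\le\|q\|_{\mathcal H}$ for all $q\in\mathcal H$.

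Let $p$ be a history within a block, of length $|p|\le k$. Call it *alive* if its inputs satisfy $\sum\|a_i\|^2\le s^2k$. For alive $p$,

$$
\Gamma(p):=\prod_i\omega(a_i)\le\Gamma:=(s/\sigma)^{mk}e^{k/2}. \tag{16}
$$

Let $X_b(y,p)$ be the state reached by applying $p$ from $y$ at time $bk$. Fix a block $b$, an initial state $y$, and a Borel function $\varphi:\mathbb R^n\to[0,1]$. Define

$$
U(p)=\begin{cases}
0,&p\text{ not alive},\\
\varphi(X_b(0,p)),&p\text{ alive},\ |p|=k,\\
\Big[\max_{v\in\mathcal V}\big\{r_{bk+|p|}(X_b(y,p),v)+q_p(v)\big\}\Big]_0^1,&\text{otherwise},
\end{cases} \tag{17}
$$

where $q_p=E[K_zU(p,z)]\in\mathcal H$ under the sampling law. Put $\mathcal T_b\varphi(y)=U(\emptyset)$. By backward induction, the optimal remaining rewards of the surrogate problem satisfy $\varphi_b=\mathcal T_b\varphi_{b+1}$ and $\varphi_{H/k}=0$.

We estimate (17) by a multilevel recursion of the type in [14], [15]. Set $\hat U_{-1}=0$. For $\ell\ge0$, define $\hat U_\ell(p)$ by (17), with $q_p$ replaced by

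$$
\hat q_{\ell,p}=\sum_{i=0}^{\ell-1}16^{-(\ell-i)}\sum_{j=1}^{16^{\ell-i}}K_{z_{ij}}\big(\hat U_i(p,z_{ij})-\hat U_{i-1}(p,z_{ij})\big). \tag{18}
$$

The $z_{ij}$ are independent draws from the sampling law, and every recursive call uses fresh randomness.

**Lemma 4.** For fixed $b,y,\varphi$,
$$\big(E\|\hat q_{\ell,\emptyset}-q_\emptyset\|_{\mathcal H}^2\big)^{1/2}\le\Gamma\,5^k\,2^{-\ell}.$$
The recursion draws at most $64^\ell$ samples. The tree of histories that it visits depends on neither $y$ nor $\varphi$.

*Proof.* We show by backward induction on $|p|$ that, for alive $p$ with $|p|<k$ and all $\ell\ge0$,
$$
\big(E\|\hat q_{\ell,p}-q_p\|_{\mathcal H}^2\big)^{1/2}\le5D\,2^{-\ell},\qquad D=\frac{\Gamma}{\Gamma(p)}5^{k-|p|-1}.
$$
For every $z$ and $i\ge-1$, we have

$$
\omega(a)\big(E|\hat U_i(p,z)-U(p,z)|^2\big)^{1/2}\le D\,2^{-i}. \tag{19}
$$

Indeed, the error vanishes if $(p,z)$ is not alive, or if it has length $k$ and $i\ge0$. For alive $(p,z)$ and $i=-1$, the error is at most one, and (16) applies. In the remaining case, (17) is $1$-Lipschitz in $q$, so the induction hypothesis applies.

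The expectation of (18) telescopes to $E[K_z\hat U_{\ell-1}(p,z)]$. By (19), the bias is at most $2D2^{-\ell}$. Variances of independent terms add in $\mathcal H$, so level $i$ has standard deviation at most $4^{-(\ell-i)}\cdot3D2^{-i}$. These sum to at most $3D2^{-\ell}$, which completes the induction.

The sample counts satisfy $n_\ell\le\sum_{i<\ell}16^{\ell-i}(1+n_i+n_{i-1})$, with $n_0=n_{-1}=0$. Induction gives $1+n_\ell\le64^\ell$. Finally, whether a history is expanded depends only on its level, its length and its inputs $a_i$. ∎

### C. Joining the Blocks

**Proposition 2.** Let $C\le N\le P^{O(1)}$ and $P^{-O(1)}\le\delta\le1$, and let $c_*$ be sufficiently large. There is a randomized planner that, given $t$ and $\|x\|^2\le C_0k$, returns $\hat v$ with $\|\hat v\|\le\bar v$ and $EA_t(x,\hat v)\le\delta$. It uses $\exp(O(mk\log(\Lambda/\sigma)))$ model evaluations.

*Proof.* Choose, in this order, $H=P^{O(1)}$, $\bar c=P^{O(1)}$, $\eta=\sigma P^{-O(1)}$, and $c_*$ so that $\mathcal E\le\delta/2$ in (15). This is possible by (13) and $\gamma^H\le N/H$.

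Draw one independent sample tree for each block, and put $\hat\varphi_{H/k}=0$. Let $\hat\varphi_b(y)$ be the value $\hat U_\ell(\emptyset)$ computed on tree $b$, with initial state $y$ and terminal function $\hat\varphi_{b+1}$. On tree $0$, with $y=x$, return a maximizer $\hat v\in\mathcal V$ of $r_0(x,v)+\hat q_{\ell,\emptyset}(v)$.

*Accuracy.* For a bounded function $\psi$, define the seminorm
$$
|\psi|_b=\sup_\pi E^\pi\big[\mathbf 1_{\{p\text{ alive}\}}\,|\psi(X_b(0,p))|\big].
$$
Here $p$ is the full history of block $b$, and $\pi$ ranges over $\mathcal V$-valued policies on that block. This seminorm does not involve an initial state. It has three properties.

- It is at most $\sup|\psi|$.
- By (16), it is at most $\Gamma E|\psi(X_b(0,p))|$ under the sampling law.
- By backward induction in (17), changing $\varphi$ by $\psi$ changes $\mathcal T_b\varphi(y)$ and $q_\emptyset(v)$ by at most $|\psi|_b$, for all $y$ and all $v\in\mathcal V$.

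Put $\Delta_b=|\hat\varphi_{b+1}-\varphi_{b+1}|_b$. The first and third properties give
$$
\Delta_{b-1}\le|\hat\varphi_b-\mathcal T_b\hat\varphi_{b+1}|_{b-1}+\Delta_b.
$$
Condition on the trees after block $b$. By the second property, Fubini's theorem and Lemma 4, the first term on the right has expectation at most $\Gamma^25^k2^{-\ell}$.

Sum over the blocks, and apply Lemma 4 once more in block $0$. The estimate $\hat q_{\ell,\emptyset}$ then differs from the exact surrogate continuation reward by at most $H\Gamma^25^k2^{-\ell}$, in expected maximum over $\mathcal V$. Therefore
$$
E\tilde Q(\hat v)-\min\tilde Q\le2H^2\bar c\,\Gamma^25^k2^{-\ell}.
$$
Take the least $\ell$ for which this is at most $\delta/2$, and apply Lemma 3.

*Work.* The function $\hat\varphi_{b+1}$ is needed only at the points $X_b(0,p)$ for the leaves $p$ of tree $b$. These points do not depend on the initial state of block $b$. We can therefore compute and store the needed values backward in $b$.

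Each block has at most $64^\ell$ initial states, and each requires at most $64^\ell$ evaluations. The total is $O(H64^{2\ell})$. Since $2^\ell\le\Gamma^25^kP^{O(1)}$ and $\log P=O(k)$, the stated bound follows from (16). A cubic grid gives $|\mathcal V|=(P/\sigma)^{O(m)}$, so the maximizations fit within the same bound. ∎

### D. Feedback Control Design and Optimality

Divide time into periods of $N>k$ steps. In the first $k$ steps of each period, apply $v=0$. In the remaining steps, which we call *active*, run the planner with fresh randomness if $\|e_t\|^2\le C_0k$, and apply $v=0$ otherwise.

**Theorem 2.** Under Assumption 1, for every $\varepsilon\in(0,1]$ there is a randomized state feedback such that, from every initial state,
$$
J\le J^*+\varepsilon g^2.
$$
At each step it uses $e^{O(\mathcal D)}$ model evaluations, with $\mathcal D$ given by (1), and $n\,e^{O(\mathcal D)}$ real operations and random draws.

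*Proof. Step 1: average excess cost.* Consider periods late enough that $L\rho^t\|e_0\|\le1$. All inputs have norm at most $\bar v$, so (6) gives $E\|e_t\|^4\le C\bar v^4$.

By (13), we may assume $\rho^k\bar v\le1$. At the first active step, (6) then gives $\|e_t\|\le C(1+\bar Z)$. Fix $\theta$ in Theorem 1 small enough that $Ee^{\theta h_t(e_t)}\le e^C$ at this step.

Let $\tau$ be the first active step of the period at which $\|e_t\|^2>C_0k$ or $A_t(e_t,v_t)>1$, with $\tau=\infty$ if there is none. By (11),
$$
E\big[e^{\theta h_t(e_t)}\mathbf 1_{\{\tau\ge t\}}\big]\le e^C
$$
at every active step. Neither this constant nor $\theta$ depends on $C_0$. By (9), we can therefore choose $C_0$ so that $\Pr(\tau\ge t,\ \|e_t\|^2>C_0k)\le e^{-k}$.

A call to the planner gives $A_t>1$ with probability at most $\delta$. Hence $\Pr(\tau<\infty)\le N(e^{-k}+\delta)$. By (9) and Cauchy–Schwarz, every active step satisfies
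$$
EA_t\le\delta+C\bar v^2\sqrt{N(e^{-k}+\delta)}.
$$
The other steps satisfy $EA_t\le C\bar v^2$. Thus

$$
\bar A:=\limsup_T\frac1T\sum_{t<T}EA_t\le\delta+C\bar v^2\Big(\frac kN+\sqrt{N(e^{-k}+\delta)}\Big). \tag{20}
$$

*Step 2: comparison with an arbitrary controller.* For any causal input with finite $J$, summing (7) gives

$$
\sum_{t<T}Ec_t=\sum_{t<T}\Big(\lambda_t+EA_t+\frac{Eh_{t+1}(e_{t+1})}{N}\Big)+h_0(e_0)-Eh_T(e_T). \tag{21}
$$

Put $\bar\lambda=\limsup_TT^{-1}\sum_{t<T}\lambda_t$. Since $J$ is finite, each interval $[T,T+\sqrt T]$ contains a time $T'$ with $E\|e_{T'}\|^2=o(T)$. Since $|\lambda_t|\le C$, replacing $T$ by $T'$ changes the average of $\lambda_t$ by $o(1)$. Evaluate (21) at these times, using (8), $A_t\ge0$ and $h_t\ge-C$. This gives $J^*\ge\bar\lambda-C/N$.

For our controller, (21) gives $J\le\bar\lambda+\bar A+C\bar v^2/N$. Choose $N=P^{O(1)}$, then $\delta=P^{-O(1)}$, and finally $c_*$. By (13) and (20), we can make $J-J^*\le\varepsilon$. Proposition 2 gives the claimed work whenever $\sigma\ge\sigma_0:=\varepsilon/C_4$, where $C_4$ is chosen next.

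*Step 3: small or zero actuator noise.* If $\sigma<\sigma_0$, add independent noise $\zeta_t\sim\mathcal N(0,(\sigma_0^2-\sigma^2)I)$ to the input. The resulting system has actuator noise $\sigma_0$. Conditioning on $\zeta_t$ shows that it satisfies (A1) and (A2). The map $v\mapsto Ef_t(x,v)$ is $L$-Lipschitz, so the triangle inequality for the sub-Gaussian norm gives (A3) with $g=2$, once $C_4$ is large.

By (A1) and (A2), the trajectories driven by any causal $v$ and by $v+\zeta$ differ by at most $C\sigma_0$ in root mean square. By (4), their values of $\sqrt J$ differ by at most $C\sigma_0$, whether or not $\zeta$ is charged in the cost. Also, $J^*\le C$ by (6).

Apply Steps 1 and 2 to the new system with accuracy $\varepsilon/8$. The original system then has $J\le J^*+\varepsilon/2+C\sigma_0$, which is at most $J^*+\varepsilon$ for large $C_4$. The work is as claimed because $\log(\Lambda/\sigma_0)=O(\log(\Lambda/\varepsilon))$. ∎

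**Remark 2.** The guarantee is also relative when the noise is additive and Gaussian, with constant total variance $b^2$, and the noise-free dynamics fix the origin. In that case (A3) holds with $g=2b$, while every controller has $J\ge b^2$. Theorem 2 then gives $J\le(1+4\varepsilon)J^*$.

## V. Main Result 3: A Matching Lower Bound

We hide a small improvement in cost behind a sequence of inputs, and change the sequence in every block. The search argument is standard. The construction makes it compatible with contraction, actuator noise, and the quadratic cost (3).

**Theorem 3.** There is an absolute constant $c$ with the following property. Let $m\ge2$, $\rho\in[1/2,1)$, $L=5$, $\varepsilon>0$, and $\hat\sigma\le\Lambda^{-c}$. Suppose a randomized controller makes at most $q$ model evaluations per step. Suppose also that it achieves $J\le J^*+\varepsilon g^2$ for every system, of any state dimension, that satisfies Assumption 1 with these constants. Then $q\ge e^{\Omega(\mathcal D)}$.

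This holds even if the controller has unlimited memory, the metric is Euclidean, $\kappa_t=0$, and $R_t=I$.

*Proof.* By scaling, take $g=6$, so that $\sigma\le6\hat\sigma$. For large $c$ we have $m\sigma^2\le1/64$. Set
$$
k=\Big\lfloor\frac{\log(1/\varepsilon)}{12\log(1/\rho)}\Big\rfloor,\qquad \nu=\rho\sqrt{1-\rho^2},\qquad\eta=\sqrt{\hat\sigma},\qquad\Delta=\nu^2\eta\rho^{2k}.
$$

*The system.* The state is $(r_1,\dots,r_k,y,z)\in\mathbb R^{mk+2}$, and $w$ is a uniform sign. The dynamics are
$$
r_1^+=\nu a,\qquad r_{i+1}^+=\rho^2r_i,\qquad y^+=4w(1-\|a\|)_+,\qquad z^+=w(1-\beta_t(r)).
$$
The functions $\beta_t$ will be $\nu$-Lipschitz, with values in $[0,1]$. Then (A1) holds because $\rho^4+\nu^2=\rho^2$, and (A2) holds because $\nu^2+16\le25$. Both $\|f_t(0,0)\|^2$ and $\|f_t-Ef_t\|^2$ are at most $\sigma^2\|\xi\|^2+17$. This gives (A3) with $g=6$.

Apart from its effect on $z$, an input $v$ contributes the total expected cost
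$$
\psi(v)=\|v\|^2+\Big(\nu^2\sum_{i=0}^{k-1}\rho^{4i}\Big)E\|v+\sigma\xi\|^2+16E(1-\|v+\sigma\xi\|)_+^2.
$$
The coefficient in parentheses is at most $1/2$. The function $\psi$ is radial, continuous and coercive. It is below $2$ on the unit sphere and above $6$ for $\|v\|\le1/4$. Its minimum $\psi^*$ is therefore attained on a sphere of radius at least $1/4$.

Let $\mathcal C$ be a maximal $4\eta$-separated subset of that sphere. A cap of chordal radius $d\le1$ on the unit sphere has normalized measure at most $d^{m-1}$. Hence
$$|\mathcal C|\ge(16\eta)^{-(m-1)}\ge\hat\sigma^{-m/8}.$$

For each $b\ge1$, choose a word $p^b\in\mathcal C^k$, and put
$$
\beta_{bk}(r)=\Delta\min_{1\le i\le k}\Big[2-\frac1\eta\Big\|\frac{r_i}{\nu\rho^{2(i-1)}}-p_i^b\Big\|\Big]_0^1.
$$
At all other times put $\beta_t=0$. These functions are $\nu$-Lipschitz. For distinct words, the sets $\{\beta_{bk}>0\}$ are disjoint. Say that block $b$ is *hit* if the actual state at time $bk$ lies in this set.

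*Near-optimality requires hits.* A controller that knows the words can apply $v_{bk-i}=p_i^b$. Each realized input is then within $\eta$ of its target with probability at least $1-m\sigma^2/\eta^2\ge\rho$. Since $(1-\beta)^2\le1-\beta$,
$$
J^*\le\psi^*+1-\Delta\rho^k/k.
$$
For an arbitrary controller, let $\pi$ be the lower limit of the expected fraction of blocks hit. Since $(1-\beta)^2\ge1-2\beta$,
$$
J\ge\psi^*+1-2\Delta\pi/k.
$$
Our choices give $\Delta\rho^k/k\ge\nu^2\varepsilon^{3/4}/k\ge72\varepsilon$ for large $c$. The guarantee $J\le J^*+36\varepsilon$ therefore forces

$$
\pi\ge\rho^k/4\quad\text{for every sequence of words.} \tag{22}
$$

*Hits require evaluations.* Draw the words independently and uniformly from the $K=|\mathcal C|^k$ possibilities. Fix $b$, and condition on all noise, the controller's randomness, and the other words.

Each evaluation of $F_{bk}$ made before time $bk$ tests at most one word. Count the actual state at time $bk$ as one more test. Suppose that $n_b$ distinct words are tested when $\beta_{bk}$ is replaced by zero. The true run agrees with that run until $p^b$ is tested.

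The probability of a hit is thus at most $n_b/K$. The expected number of tests is at least $\sum_{i=1}^{n_b}(1-(i-1)/K)\ge n_b/2$. The first $B$ blocks receive at most $B(qk+1)$ tests in total. By Fatou's lemma, the average of $\pi$ over the words is at most $2(qk+1)/K$.

Together with (22), this gives
$$qk+1\ge\tfrac18\,\rho^k\,\hat\sigma^{-mk/8}.$$
Finally, $k=\Omega(\log(1/\varepsilon)/(1-\rho))$ and $\varepsilon\le\hat\sigma\le\Lambda^{-c}$. Hence $\log q=\Omega(\mathcal D)$. ∎

**Corollary 1.** Fix $m\ge2$, $\rho\in[1/2,1)$ and $L=5$, and let $\varepsilon\to0$. The least worst-case number of model evaluations per step that guarantees $J\le J^*+\varepsilon g^2$ is
$$
(1/\varepsilon)^{\Theta\left(\frac{m\log(g/\sigma)}{1-\rho}\right)}\quad\text{for fixed }0<\sigma/g\le\Lambda^{-c},
$$
and
$$
\exp\Big(\Theta\Big(\frac{m\log^2(1/\varepsilon)}{1-\rho}\Big)\Big)\quad\text{for }\sigma=0.
$$

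*Proof.* Combine Theorems 2 and 3. ∎

## VI. Conclusion

Under Assumption 1, the optimal steady-state tracking cost can be approached to any accuracy with a number of model evaluations independent of the state dimension. The logarithm of this number is governed by the information that the actuators can convey within the memory of the system. For at least two inputs, small $\varepsilon$ and small actuator noise, this description is tight up to an absolute constant.

The result concerns complexity. Its constants are large, and no numerical performance is claimed. It also requires a contracting feedback to be known, and for Itô systems it optimizes the correction at a fixed sampling period. Whether these two requirements can be removed is not settled here.
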